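\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HR}{{\bf H}^{\mathrm{R\acute{e}nyi}}_q}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\interior}{int}

\begin{document}
\title[Maximum Likelihood in $\lambda$-Exponential Families]{Maximum Likelihood in $\lambda$-Exponential Families:\\ A Unique Root from $O(d)$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

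\begin{abstract}
For $\lambda<0$ the log-likelihood of a $\lambda$-exponential family need not be concave. Outside special families, uniqueness of the maximum likelihood estimate and convergence of the natural fixed-point iteration have been open. We show that maximizing the likelihood is NP-hard for arbitrary data, and that the difficulty disappears when the data come from the model. Let the reference measure be uniform on an arbitrary convex body in $\R^d$, or more generally satisfy a $\lambda$-analogue of log-concavity, with $1/|\lambda|\ge d+1$. Given $n\ge Cd$ observations, with high probability the likelihood has exactly one critical point in the whole parameter space. This point is the global maximum, its R\'enyi divergence from the truth is of order at most $d/n$, and the iteration finds it from every initial value in logarithmically many steps. The constants do not depend on the body, on $\lambda$ or on the true parameter. For every $\lambda<0$ we also prove uniqueness and global convergence in large samples under a doubling condition with a sharp exponent. The limiting rate of the iteration is $|\lambda|/(1+|\lambda|)$ for all these families.
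\end{abstract}

\keywords{$\lambda$-exponential family, $q$-exponential family, maximum likelihood, R\'enyi divergence, excess growth rate, non-convex optimization, half-space depth.}

\maketitle

\section{Introduction}
\subsection{Background}
Maximum likelihood in a regular exponential family is a convex problem. The likelihood equation sets the expectation parameter equal to the sample mean. It has at most one root, and a root is the global maximum \cite{BN78}. Much of the practical value of exponential families rests on these facts.

Power-law models arise when Shannon entropy is replaced by Tsallis or R\'enyi entropy \cite{T88}. Extending \cite{W18}, Wong and Zhang \cite{WZ22} organized these models as the {\it $\lambda$-exponential family}
\begin{equation}\label{eqn:family}
p(y;\vartheta)=(1+\lambda\vartheta\cdot y)^{1/\lambda}e^{-\varphi_\lambda(\vartheta)},\qquad y\in\R^d,
\end{equation}
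where the density is taken with respect to a reference measure $\nu$. Their $\lambda$-duality carries the geometry of exponential families over to \eqref{eqn:family}. The dual parameter $\eta(\vartheta)$ is an escort expectation, and the natural divergence is the R\'enyi divergence of order $q=1-\lambda$. They also interpreted a maximum likelihood estimate (MLE) as a barycenter for a logarithmic divergence \cite[Section 6]{WZ22}. This leaves open whether the estimate is unique and whether it can be found. We study the heavy-tailed case $\lambda<0$, where the problem is not convex.

For data $y_1,\ldots,y_n$ the likelihood equation is
\begin{equation}\label{eqn:likelihood.intro}
\eta(\vartheta)=\sum_{i=1}^n w_i(\vartheta)y_i,\qquad w_i(\vartheta)\propto\frac{1}{1+\lambda\vartheta\cdot y_i},\qquad \sum_{i=1}^n w_i(\vartheta)=1,
\end{equation}
with the unknown on both sides. Guilmeau, Chouzenoux and Elvira \cite{GCE23} obtained suboptimal solutions by moment matching. Tian, Wong, Yang and Zhang \cite{TWYZ25} proposed the {\it fixed-point iteration}
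\begin{equation}\label{eqn:iteration.intro}
\eta(\vartheta_{k+1})=\sum_{i=1}^n w_i(\vartheta_k)y_i.
\end{equation}
They proved that the likelihood is monotone along it, observed fast convergence in experiments, and left uniqueness of the fixed point open.

Classical examples point in both directions. The likelihood is unimodal for the Cauchy location-scale family \cite{C75} and for Student families with at least one degree of freedom \cite{KT91}, where \eqref{eqn:iteration.intro} is essentially the algorithm of \cite{KTV94}. These families have transitive symmetry groups, which a general family \eqref{eqn:family} lacks. For the Cauchy location family, on the other hand, the number of false local maxima has a nondegenerate Poisson limit \cite{R85}, so large samples do not by themselves remove false roots. General results compare an empirical risk with its expectation on a bounded parameter set, under uniform bounds on the derivatives of the loss \cite{MBM18}; see also \cite{BWY17} for the EM algorithm. They do not reach the boundary of the parameter space of \eqref{eqn:family}, where a single observation can carry almost all the weight in \eqref{eqn:likelihood.intro}.

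\subsection{Outline}
Our main result is Theorem \ref{thm:main}. It concerns reference measures of the form
\[
\mathrm{d}\nu(y)=h(y)^{1/|\lambda|-d-1}\,\mathrm{d}y,\qquad y\in K,
\]
where $K$ is any convex body, $h\ge0$ is any concave function and $1/|\lambda|\ge d+1$. Given $n\ge Cd$ observations from any member of the family, with high probability \eqref{eqn:likelihood.intro} has exactly one root and this root is the MLE. From every initial value, \eqref{eqn:iteration.intro} reaches it to accuracy $\varepsilon$ in $C\log(n/(|\lambda|\varepsilon))$ steps. Here $C$ is an absolute constant.

In Section \ref{sec:setting} we set up the problem. We show that for arbitrary data, and for a family in the above class, there can be exponentially many MLEs and maximizing the likelihood is NP-hard (Proposition \ref{prop:hard}).

In Section \ref{sec:lyapunov} we prove two facts which need neither concavity nor symmetry. The expected log-likelihood has no false critical point, and an excess growth rate in the sense of \cite{PW16} satisfies a three-point inequality along the iteration. From these we deduce uniqueness and global convergence in large samples for every doubling reference measure (Theorem \ref{thm:doubling}).

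Section \ref{sec:main} contains the proof of the main theorem. The principal difficulty is to control observations with very large weight. Counting them by Vapnik--Chervonenkis theory would require $n$ of order at least $d^2$. We use instead the fact that the midpoint of two observations is rarely in a half-space of very small probability. Section \ref{sec:conclusion} concludes.

\section{The likelihood equation under $\lambda$-duality}\label{sec:setting}
\subsection{Positive affine functions as parameters}
Throughout, $\lambda<0$ and
\[
\alpha=-1/\lambda,\qquad q=1-\lambda=1+1/\alpha .
\]
We write $Q[f]$ for $\int f\,\mathrm{d}Q$, and $t_\pm=\max\{\pm t,0\}$.

\begin{assumption}\label{ass:compact}
The reference measure $\nu$ is finite and compactly supported. The convex hull $K$ of its support has non-empty interior and contains the origin.
\end{assumption}

Let $\A$ be the space of affine functions on $\R^d$, and let $\A_+$ consist of those which are strictly positive on $K$. For $\ell\in\A_+$ put
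\[
Z(\ell)=\int \ell^{-\alpha}\,\mathrm{d}\nu,\qquad \mathrm{d}P_\ell=\frac{\ell^{-\alpha}}{Z(\ell)}\,\mathrm{d}\nu .
\]
The law $P_\ell$ depends only on the ray through $\ell$, and by a {\it parameter} we mean such a ray. Each ray contains exactly one function $1+\lambda\vartheta\cdot y$, so $\{P_\ell\}$ is the family \eqref{eqn:family}.

\begin{remark}[Unbounded statistics]
Consider a $\lambda$-exponential family with a possibly unbounded statistic $F$, such that $1+\lambda\vartheta\cdot F>0$ for all $\vartheta$ near some $\vartheta_0$. Then $Y=F/(1+\lambda\vartheta_0\cdot F)$ is bounded, and $p_\vartheta/p_{\vartheta_0}$ is proportional to $(1+\lambda(\vartheta-\vartheta_0)\cdot Y)^{1/\lambda}$. So we may take $\nu$ to be the law of $Y$ under $p_{\vartheta_0}$, and compactness is only a choice of coordinates. The requirement $0\in K$ ensures that the coordinate $\vartheta$ covers the full family.
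\end{remark}

The dual parameter of \cite{WZ22} is the escort expectation
\[
\eta(\ell)=\frac{\int y\,\ell^{-\alpha-1}\,\mathrm{d}\nu}{\int \ell^{-\alpha-1}\,\mathrm{d}\nu}\in\interior K .
\]
It satisfies
\begin{equation}\label{eqn:escort}
P_\ell[f/\ell]=\frac{f(\eta(\ell))}{\ell(\eta(\ell))},\qquad f\in\A .
\end{equation}
From the definition of R\'enyi divergence,
\[
\HR(P_\ell\|P_{\ell'})=\alpha\log P_\ell[\ell'/\ell]+\log Z(\ell')-\log Z(\ell).
\]
We measure errors by the symmetrized divergence. With $\eta=\eta(\ell)$ and $\eta'=\eta(\ell')$, it is
\begin{equation}\label{eqn:J}
{\bf J}(\ell,\ell'):=\HR(P_\ell\|P_{\ell'})+\HR(P_{\ell'}\|P_{\ell})
=\alpha\log\frac{\ell'(\eta)\,\ell(\eta')}{\ell(\eta)\,\ell'(\eta')}.
\end{equation}
Since $q>1$, it dominates the Kullback--Leibler divergence in both directions.

\subsection{The fixed-point iteration}
Let $Q$ be a probability measure on $K$, such as the empirical measure of the data. Its average log-likelihood is
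\[
L_Q(\ell)=-\alpha Q[\log\ell]-\log Z(\ell).
\]
The derivative of $L_Q$ in the direction $f\in\A$ is $\alpha(P_\ell[f/\ell]-Q[f/\ell])$. Thus $\ell$ is a critical point if and only if
\begin{equation}\label{eqn:critical}
Q[f/\ell]=P_\ell[f/\ell]\quad\text{for all } f\in\A .
\end{equation}
Put $\eta_Q(\ell)=Q[y/\ell]/Q[1/\ell]$. By \eqref{eqn:escort}, condition \eqref{eqn:critical} is equivalent to $\eta(\ell)=\eta_Q(\ell)$, which is \eqref{eqn:likelihood.intro}.

\begin{definition}[Regular family]
The family is regular if $\int u^{-\alpha}\,\mathrm{d}\nu=\infty$ for every $u\in\A$ with $\min_K u=0$.
\end{definition}

The monotonicity in the next lemma is due to \cite{TWYZ25}. We include a proof in the present setting.

\begin{lemma}\label{lem:iteration}
Let the family be regular, and let the barycenter of $Q$ lie in $\interior K$. Then $\eta$ is a bijection from the set of parameters onto $\interior K$, the map $T_Q=\eta^{-1}\circ\eta_Q$ is well defined, and $L_Q(T_Q\ell)\ge L_Q(\ell)$.
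\end{lemma}

\begin{proof}
For $\xi\in\interior K$, the set $S=\{f\in\A: f\ge0\text{ on }K,\ f(\xi)=1\}$ is compact and convex. On $S$ the function $Z$ is lower semicontinuous. It is finite exactly on $S\cap\A_+$ and is strictly convex there. Its unique minimizer $\ell$ is therefore characterized by $\int f\ell^{-\alpha-1}\mathrm{d}\nu=0$ for all $f\in\A$ with $f(\xi)=0$, that is, by $\eta(\ell)=\xi$.

The weight $1/\ell$ is bounded above and below on $K$, so $\eta_Q(\ell)$ lies in $\interior K$ along with the barycenter of $Q$. Scale $\ell^+=T_Q\ell$ so that $Q[\ell^+/\ell]=1$. Then $\ell^+$ and $\ell$ agree at $\eta_Q(\ell)$, so $Z(\ell^+)\le Z(\ell)$. By Jensen's inequality, $Q[\log\ell^+]\le Q[\log\ell]$.
\end{proof}

The iteration \eqref{eqn:iteration.intro} is $\ell_{k+1}=T_Q\ell_k$. The proof shows that each step is one convex program.

\subsection{Two conditions on the reference measure}

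\begin{condition}[Doubling]\label{con:doubling}
There exist $A\ge1$ and $0\le N<\alpha$ such that
\[
\nu(u\le Rt)\le AR^N\,\nu(u\le t)
\]
for all $u\in\A$ with $\min_Ku=0$, all $t>0$ and all $R\ge1$.
\end{condition}

For such $u$ the condition gives $\int u^{-\alpha}\mathrm{d}\nu\ge c\,t^{N-\alpha}$ for all small $t$. Hence the family is regular.

\begin{condition}[Concavity]\label{con:concave}
We have $\alpha\ge d+1$, and $\nu$ has Lebesgue density proportional to $h^{\alpha-d-1}$ on $K$, where $h:K\to[0,\infty)$ is concave and not identically zero.
\end{condition}

In the terminology of Borell \cite{B75}, this says that $\nu$ is $\frac{1}{\alpha-1}$-concave. It implies log-concavity, and formally becomes log-concavity as $\lambda\to0$. For $x_0,x\in K$ and $0<t\le1$ we have $h(x_0+t(x-x_0))\ge th(x)$. Therefore
\begin{equation}\label{eqn:homothety}
\nu\big(x_0+t(S-x_0)\big)\ge t^{\alpha-1}\nu(S)\quad\text{for Borel sets } S\subset K .
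\end{equation}
Taking for $x_0$ a zero of $u$, we see that Condition \ref{con:concave} implies Condition \ref{con:doubling} with $A=1$ and $N=\alpha-1$.

\subsection{Examples}

\begin{example}[Dirichlet perturbation and convex bodies]
The Dirichlet perturbation model \cite{PW20,WZ22} is obtained when $K$ is a simplex and $h$ is the geometric mean of the barycentric coordinates. It satisfies Condition \ref{con:concave} when its noise parameter $|\lambda|$ is at most $1/(d+1)$. The uniform measure on any convex body satisfies Condition \ref{con:concave} for $\alpha\ge d+1$. Any density on a convex body which is bounded above and away from zero satisfies Condition \ref{con:doubling} for $\alpha>d$, with $N=d$.
\end{example}

\begin{example}[Singular reference measures]\label{ex:sphere}
A measure with finite support satisfies Condition \ref{con:doubling} for every $\lambda<0$, with $N=0$. The uniform measure on the unit sphere of $\R^d$ satisfies it for $\alpha>N=(d-1)/2$. For $d=2$ and $\alpha=1$ this is the Cauchy location-scale family, after stereographic projection.

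The strict inequality $N<\alpha$ is needed. Take the circle with $\alpha=N=1/2$, and let $Q$ be the empirical measure of any $y_1,\ldots,y_n$ on it. For $\ell=1+t-y_1\cdot y$ we have $Z(\ell)\asymp\log(1/t)$ as $t\downarrow0$. Hence
\[
L_Q(\ell)\ge\frac{1}{2n}\log\frac1t-\log\log\frac1t-O(1)\longrightarrow\infty .
\]
This family is regular, but the MLE never exists.
\end{example}

\begin{example}[Cross-polytope]\label{ex:cross}
Let $\nu$ be the uniform distribution on $K=\{y:\sum_j|y_j|\le1\}$, and let $\alpha=d+1$. The parameters are $\ell=1-b\cdot y$ with $b\in(-1,1)^d$. The integral of $\ell^{-d-1}$ over a simplex equals its volume divided by the product of the values of $\ell$ at its vertices. Summing over the orthants gives $Z(\ell)=\prod_j(1-b_j^2)^{-1}$, so
\begin{equation}\label{eqn:cross}
L_Q(b)=\sum_{j=1}^d\log(1-b_j^2)-(d+1)\,Q[\log(1-b\cdot y)].
\end{equation}
\end{example}

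\begin{proposition}[Arbitrary data]\label{prop:hard}
Consider the family of Example \ref{ex:cross}, with data in $\frac12K$.
\begin{enumerate}
\item[(i)] For $d\ge8$ there are data with at least $2^{\lfloor d/8\rfloor}$ maximum likelihood estimates.
\item[(ii)] Given $d$ and rational data, it is NP-hard to compute $\max L_Q$ within additive error $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The maximum exists, since \eqref{eqn:cross} tends to $-\infty$ at the boundary of the cube.

(i) Let $m=\lfloor d/8\rfloor$, and take the data $\pm e_j/2$, $j\le m$. Then \eqref{eqn:cross} is a sum of functions of the separate coordinates. For $j\le m$ the summand is $\log(1-b_j^2)-a\log(1-b_j^2/4)$, where $a=(d+1)/(2m)>4$. It is even and has a strict local minimum at $0$, so it has at least two maximizers.

(ii) Given a graph with $m$ vertices and $E\ge1$ edges, let $d=m^4$. Take the $2E$ data points $\pm(e_i-e_j)/4$, where $ij$ is an edge. Then
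\[
L_Q(b)=\sum_{j}\log(1-b_j^2)+\frac{d+1}{2E}G(b),\qquad G(b)=-\sum_{ij}\log\Big(1-\frac{(b_i-b_j)^2}{16}\Big).
\]
The function $G$ is convex. Its maximum over $[-1,1]^m$ is attained at a vertex $b^*$ and equals $\mu\log\frac43$, where $\mu$ is the size of a maximum cut. Evaluating $L_Q$ at $(1-1/d)b^*$, with the other coordinates zero, gives
\[
0\le\frac{d+1}{2E}\,\mu\log\frac43-\max L_Q\le m\log d+1 .
\]
Since $(d+1)/(2E)\ge m^2$, for large $m$ an approximation of $\max L_Q$ within $1$ determines $\mu$. Computing $\mu$ is NP-hard \cite{GJS76}.
\end{proof}

\section{The excess growth rate as a Lyapunov function}\label{sec:lyapunov}
\subsection{Change of base point}
For probability measures on $K$, let
\[
\Delta(Q,Q')=\sup_H|Q(H)-Q'(H)|,
\]
where $H$ ranges over closed half-spaces. If $G:\R\to\R$ is continuous with total variation $\mathrm{TV}(G)$, integration by parts gives
\begin{equation}\label{eqn:layer}
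\big|Q[G(f)]-Q'[G(f)]\big|\le \mathrm{TV}(G)\,\Delta(Q,Q'),\qquad f\in\A .
\end{equation}
For the empirical measure $P_n$ of $n\ge d+1$ independent observations from $P$, the Vapnik--Chervonenkis inequality \cite[Chapters 12 and 13]{DGL96} gives
\begin{equation}\label{eqn:VC}
\mathbb{P}\big(\Delta(P_n,P)>t\big)\le 8\Big(\frac{en}{d+1}\Big)^{d+1}e^{-nt^2/32}.
\end{equation}

Because the normalization in \eqref{eqn:family} is divisive, any member of the family can serve as the reference measure.

\begin{lemma}\label{lem:base}
Let $\ell_*=1+b\cdot y\in\A_+$, and let $P$ be the law of $z=y/\ell_*(y)$ under $P_{\ell_*}$. The map $\ell\mapsto\ell/\ell_*$ identifies the family generated by $\nu$ with the family generated by $P$. This identification changes $L_Q$ by an additive constant. It preserves $T_Q$, ${\bf J}$, $\Delta$ and each of Conditions \ref{con:doubling} and \ref{con:concave}.
\end{lemma}

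\begin{proof}
Put $m(z)=1-b\cdot z=1/\ell_*(y)$. The map $f\mapsto f/\ell_*$ takes the affine functions of $y$ onto the affine functions of $z$, and it preserves signs on $K$. Also $\ell^{-\alpha}\mathrm{d}\nu$ is proportional to $(\ell/\ell_*)^{-\alpha}\mathrm{d}P_{\ell_*}$. This gives the assertions about the family, $L_Q$, ${\bf J}$ and $\Delta$. The relation $\ell^+=T_Q\ell$ says that the functionals $f\mapsto P_{\ell^+}[f/\ell^+]$ and $f\mapsto Q[f/\ell]$ are proportional, and this involves only ratios of affine functions.

Condition \ref{con:doubling} is preserved, with a different $A$, because $\ell_*$ is bounded above and away from zero on $K$. Under Condition \ref{con:concave}, we have $y=z/m$ and $\mathrm{d}y=m^{-d-1}\mathrm{d}z$. So the density of $P$ is proportional to $(m\,h(z/m))^{\alpha-d-1}$, and the perspective $m\,h(z/m)$ is concave.
\end{proof}

After a further affine change of variables, we may assume that the family is in {\it standard position}: the true parameter is the constant $1$, and $\nu=P$ is a probability measure with mean $0$ and covariance matrix $I$. We again call the variable $y$. Every parameter now has a representative
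\[
\ell_v=1+v\cdot y,\qquad P[\ell_v]=1,\qquad \Var_P(\ell_v)=|v|^2,
\]
and we write $\eta(v)$, $\eta_Q(v)$ and $T_Q(v)$ accordingly.

\subsection{A three-point inequality}
We test the likelihood equation \eqref{eqn:critical} against the true parameter $f=1$. Define
\[
M(\ell)=P_\ell[1/\ell]=\frac{P[\ell^{-\alpha-1}]}{P[\ell^{-\alpha}]},\qquad
\gamma_Q(\ell)=\log\frac{M(\ell)}{Q[1/\ell]} .
\]
The {\it gap} $\gamma_Q$ vanishes at every critical point of $L_Q$.

\begin{proposition}\label{prop:population}
For every family satisfying Assumption \ref{ass:compact}, the true parameter is the only critical point of the expected log-likelihood $L_P$.
\end{proposition}

\begin{proof}
The constant $1$ satisfies \eqref{eqn:critical}. If $\ell$ is not constant, then $\ell^{-1}$ and $\ell^{-\alpha}$ are strictly decreasing functions of one nondegenerate random variable. Their covariance under $P$ is positive, which means $\gamma_P(\ell)>0$.
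\end{proof}

The gap also drives the iteration. Let
\[
V_Q(\ell)=\log Q[1/\ell]-Q[\log(1/\ell)]\ge0 .
\]
This is the excess growth rate \cite{PW16} of a portfolio with weights $Q$ and returns $1/\ell$. Both $V_Q$ and $\gamma_Q$ are unchanged when $\ell$ is scaled. The next inequality plays the role of the three- and four-point properties of Csisz\'ar and Tusn\'ady \cite{CT84}.

\begin{lemma}\label{lem:three.point}
In the setting of Lemma \ref{lem:iteration}, let $\ell^+=T_Q\ell$. Then
\begin{equation}\label{eqn:three.point}
V_Q(\ell^+)+\gamma_Q(\ell^+)\le V_Q(\ell).
\end{equation}
\end{lemma}

\begin{proof}
Scale $\ell^+$ so that $Q[\ell^+/\ell]=1$. By \eqref{eqn:escort}, $M(\ell^+)=1/\ell^+(\eta_Q(\ell))=Q[1/\ell]$. The left side of \eqref{eqn:three.point} is $\log M(\ell^+)+Q[\log\ell^+]$, and $Q[\log\ell^+]\le Q[\log\ell]$ by Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:criterion}
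In the same setting, suppose that $T_Q$ is a contraction of a closed ball $B$ of parameters into itself, and that $\gamma_Q\ge\gamma_0>0$ outside $B$. Then $L_Q$ has exactly one critical point. It is the global maximizer, and every orbit of $T_Q$ enters $B$ and converges to it.
\end{lemma}

\begin{proof}
The critical points are the fixed points of $T_Q$. They have zero gap, so they lie in $B$, where there is exactly one. By \eqref{eqn:three.point}, each step that ends outside $B$ lowers $V_Q\ge0$ by at least $\gamma_0$. So every orbit enters $B$ and converges to the fixed point. Since $L_Q$ is nondecreasing along every orbit, the fixed point maximizes $L_Q$.
\end{proof}

\subsection{Doubling reference measures}

\begin{theorem}\label{thm:doubling}
Let $\lambda<0$ and assume Condition \ref{con:doubling}. Fix a parameter $\ell_*$ and a number $a$ with $|\lambda|/(1+|\lambda|)<a<1$. There exists $\delta>0$ such that the following hold for every probability measure $Q$ on $K$ with $\Delta(Q,P_{\ell_*})\le\delta$.
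\begin{enumerate}
\item[(i)] $L_Q$ has exactly one critical point $\hat\vartheta$, and it is the global maximizer.
\item[(ii)] From every initial value, the fixed-point iteration satisfies $|\vartheta_k-\hat\vartheta|=O(a^k)$.
\end{enumerate}
In particular, for $n$ independent observations from $P_{\ell_*}$, (i) and (ii) hold outside an event whose probability is exponentially small in $n$. This remains so if up to $\delta n/2$ observations are replaced by arbitrary points of $K$.
\end{theorem}

\begin{proof}
We work in standard position, and constants may depend on $P$ and $\lambda$. We have $\eta(0)=\eta_P(0)=0$, $D\eta(0)=-(\alpha+1)I$ and $D\eta_P(0)=-I$. Hence
\begin{equation}\label{eqn:rate}
T_P(0)=0,\qquad DT_P(0)=\frac{1}{\alpha+1}I=\frac{|\lambda|}{1+|\lambda|}I .
\end{equation}
Choose a small ball $B=\{|v|\le\rho\}$ on which $\max\|DT_P\|<a$. If $\Delta(Q,P)\to0$, then $Q\to P$ weakly by the Cram\'er--Wold theorem. So the barycenter of $Q$ is eventually in $\interior K$, and $T_Q\to T_P$ in $C^1(B)$. For small $\delta$, therefore, $T_Q$ maps $B$ into itself with Lipschitz constant at most $a$. By Lemma \ref{lem:criterion}, it remains to bound the gap outside $B$.

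We claim that, for some $c>0$,
\begin{equation}\label{eqn:uniform.gap}
P[1/\ell_v]\le(1-2c)M(\ell_v)\quad\text{whenever } |v|\ge\rho .
\end{equation}
Otherwise there are $\ell_j=\ell_{v_j}$ with $|v_j|\ge\rho$ and $P[1/\ell_j]/M(\ell_j)\to1$. Put $g_j=a_j/\ell_j$, where $a_j\in(0,1]$ is chosen so that $P[g_j^{\alpha+1}]=1$. The ratio above equals $P[g_j]P[g_j^\alpha]$. Both factors are at most $1$, so $P[g_j]\to1$. It follows that
\[
P\big[g_j^{\alpha+1}-1-(\alpha+1)(g_j-1)\big]\to0,
\]
and by strict convexity $g_j\to1$ in probability. The $v_j$ are bounded because $0\in\interior K$. Along a subsequence, $a_j$ converges and $v_j\to v$. Then $\ell_v$ is $P$-almost surely constant, although its variance is at least $\rho^2$. This proves \eqref{eqn:uniform.gap}.

Now write $\ell=u+t$ with $t=\min_K\ell$, and put $\pi=P(u\le t)>0$. We have $P[\ell^{-\alpha-1}]\ge(2t)^{-\alpha-1}\pi$. By Condition \ref{con:doubling},
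\[
P[\ell^{-\alpha}]\le t^{-\alpha}\Big(\pi+\sum_{j\ge0}2^{-j\alpha}P(u\le2^{j+1}t)\Big)\le Ct^{-\alpha}\pi .
\]
Thus $1/t\le C'M(\ell)$. Applying \eqref{eqn:layer} with $G(x)=1/\max\{x,t\}$, we get
\[
Q[1/\ell]\le P[1/\ell]+\delta/t\le(1-c)M(\ell)
\]
outside $B$, provided $C'\delta\le c$. So $\gamma_Q\ge c$ there. The last two assertions of the theorem follow from \eqref{eqn:VC}.
\end{proof}

\section{A sample size linear in the dimension}\label{sec:main}
\subsection{The main theorem}
The sample size needed in Theorem \ref{thm:doubling} depends on the family and on the true parameter. Under Condition \ref{con:concave} it depends only on the dimension.

\begin{theorem}[Main result]\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Assume Condition \ref{con:concave}. Let $Y_1,\ldots,Y_n$ be independent observations from any member $P_{\ell_*}$ of the family, where $n\ge Cd$. Then there is an event $\mathcal{E}$ of probability at least $1-n^{-2}$ such that:
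\begin{enumerate}
\item[(i)] On $\mathcal{E}$, the likelihood has exactly one critical point $\hat\ell$. It is the global maximizer, and the fixed-point iteration converges to it from every initial value.
\item[(ii)] On $\mathcal{E}$, for every initial value and every $\varepsilon\in(0,1)$, the iterates satisfy
\[
{\bf J}(\ell_k,\hat\ell)\le\varepsilon\qquad\text{for all}\quad k\ge C\log\frac{n}{|\lambda|\varepsilon}.
\]
\item[(iii)] $\mathbb{E}\big[{\bf J}(\hat\ell,\ell_*)\,{\bf 1}_{\mathcal{E}}\big]\le16d/n$.
\end{enumerate}
If also $n\ge C/|\lambda|$, the conclusion of (i) holds with probability at least $1-e^{-cn}$.
\end{theorem}

For the rest of this section, Condition \ref{con:concave} holds and the family is in standard position. In particular $\alpha\ge d+1\ge2$, and $P$ has a log-concave density $p$. We use the following known facts, in which $U=a\cdot y$ for a unit vector $a$:
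\begin{equation}\label{eqn:logconcave}
P(|U|>t)\le e^{1-t},\qquad P(U\ge0)\ge1/e,\qquad p(0)\ge e^{-d}\sup p .
\end{equation}
The first two are in \cite[Section 5]{LV07} and the third is in \cite{F97}. The first bounds $P[U^4]$. So, by H\"older's inequality, there is an absolute constant $\kappa\in(0,1)$ with
\[
P[U_-]=\tfrac12P[|U|]\ge\kappa .
\]

\subsection{Estimates for the model}

\begin{lemma}\label{lem:radius}
We have $|y|\le6\alpha$ on $K$.
\end{lemma}

\begin{proof}
Let $U$ attain its maximum $b$ over $K$ at $x_0$, and suppose $b>2$. The homothety with center $x_0$ and ratio $t=(b-2)/(b+2)$ maps $K\cap\{U\ge-2\}$ into $\{U\ge2\}$. By \eqref{eqn:homothety} and Chebyshev's inequality, $t^{\alpha-1}\le1/3$. Bernoulli's inequality gives $t^{\alpha-1}\ge1-4(\alpha-1)/(b+2)$. Hence $b+2\le6(\alpha-1)$.
\end{proof}

The next lemma shows that $M(\ell)-1$ is the right scale for errors throughout the parameter space.

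\begin{lemma}\label{lem:model}
There are absolute constants $c_1,c_2\in(0,1)$ and $C_1\ge1$ with the following property. Let $\ell=\ell_v\in\A_+$, $\sigma=|v|>0$ and $M=M(\ell)$. Then:
\begin{enumerate}
\item[(i)] $1-1/M\ge c_1\sigma\min\{1,\alpha\sigma\}$, and $\sigma\le1/\kappa$.
\item[(ii)] $M-P[1/\ell]\ge c_2(M-1)$.
\item[(iii)] $P(1/\ell\ge wM)\le w^{-\alpha}$ for all $w>0$.
\item[(iv)] $\max_K(1/\ell)\le\max\{7M,\ C_1\alpha(M-1)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=1+\sigma U$.

(i) Since $\ell>0$, we have $\kappa\sigma\le P[(1-\ell)_+]\le1$. Put $g=\ell^{-\alpha-1}$ and $X=P[(g-1)_+]$. By convexity $g\ge1-(\alpha+1)\sigma U$, so $X\ge\kappa\alpha\sigma$. Both $U_-$ and $(g-1)_+$ are nonincreasing in $U$, so their covariance is nonnegative. Therefore
\[
-P[Ug]=P[-U(g-1)]\ge P[U_-(g-1)_+]\ge\kappa X .
\]
Since $1/M=P[\ell g]/P[g]$ and $P[g]\le1+X$, we obtain
\[
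1-\frac1M=-\sigma\frac{P[Ug]}{P[g]}\ge\frac{\sigma\kappa X}{1+X}\ge\frac{\kappa^2}{2}\,\sigma\min\{1,\alpha\sigma\}.
\]

(ii) The function $\Lambda(t)=\log P[\ell^{-t}]$ is convex, $\Lambda(0)=0$, and $\log M=\Lambda(\alpha+1)-\Lambda(\alpha)$. Put $m=P[1/\ell]$. Convexity gives $M\ge P[\ell^{-2}]/m$, so $M-m\ge\Var_P(1/\ell)/m$. Since $m-1=-\Cov_P(\ell,1/\ell)$, the Cauchy--Schwarz inequality gives
\[
M-m\ge\frac{(m-1)^2}{\sigma^2m}.
\]
The same inequality gives $m-1=P[(\ell-1)^2/\ell]\ge P[|\ell-1|]^2\ge4\kappa^2\sigma^2$. As $\kappa\sigma\le1$, it follows that $(m-1)/m\ge\frac45\kappa^2\sigma^2$. Hence $M-m\ge\frac45\kappa^2(m-1)$. Now use $M-1=(M-m)+(m-1)$.

(iii) By convexity $\Lambda(\alpha)\le\alpha\log M$. Apply Markov's inequality to $\ell^{-\alpha}$.

(iv) Move the base point to $\ell$ by Lemma \ref{lem:base}. The old base point is then represented by $\tilde\ell=1/(M\ell)$, which has mean $1$ under $P_\ell$. Let $\tilde\sigma$ be its standard deviation under $P_\ell$. The quantity corresponding to $M$ is $P[1/\tilde\ell]=MP[\ell]=M$, so it is unchanged. By Lemma \ref{lem:radius}, $\max\tilde\ell\le1+6\alpha\tilde\sigma$. If $\alpha\tilde\sigma\le1$, this is at most $7$. Otherwise it is at most $7\alpha\tilde\sigma$, which by (i) is at most $7\alpha(1-1/M)/c_1$. Multiply by $M$.
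\end{proof}

The {\it half-space depth} of $x\in\R^d$ is
\[
D(x)=\inf\{P(H): H\text{ is a closed half-space containing }x\}.
\]
See \cite{BGP24} for a study of depth under log-concave measures. The reflection in the next proof is in the spirit of the use of Macbeath regions for random polytopes \cite{BL88}.

\begin{lemma}\label{lem:depth}
Let $Y,Y'$ be independent with law $P$. Then:
\begin{enumerate}
\item[(i)] $\mathbb{P}\big(D(\frac{Y+Y'}{2})\le t\big)\le2^{d+1}\sqrt t$ for $t>0$.
\item[(ii)] $\mathbb{P}\big(D(Y)<t^{5d}\big)\le3dt$ for $0<t\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By log-concavity, the density of the midpoint at $x$ satisfies
\[
2^d\int p(x+w)p(x-w)\,\mathrm{d}w\le2^dp(x)\int\sqrt{p(x+w)p(x-w)}\,\mathrm{d}w .
\]
Let $H$ be a half-space with $x$ on its boundary. By symmetry, the last integral is twice the integral over $\{w:x+w\in H\}$. By the Cauchy--Schwarz inequality it is at most $2\sqrt{P(H)}$. So the density is at most $2^{d+1}p(x)\sqrt{D(x)}$, and (i) follows.

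(ii) Let $a=(t/2)^{2d}$ and $S=\{p\ge a\sup p\}$. From $\sqrt{p(x_0)p(x)}\le p(\frac{x_0+x}{2})$ we get $\int\sqrt{p\sup p}\le2^d$. Hence $P(S^c)\le2^d\sqrt a\le t$. By \eqref{eqn:logconcave}, $p((1-t)x)\ge p(x)^{1-t}p(0)^t\ge e^{-td}p(x)$. Consequently
\[
P((1-t)S)\ge(1-t)^de^{-td}P(S)\ge1-3dt .
\]
Let $y=(1-t)x_1$ with $x_1\in S$. For every $x$ we have $p(y+tx)\ge p(x_1)^{1-t}p(x)^t\ge ap(x)$. A half-space $H$ containing $y$ contains $y+tH_0$, where $H_0$ is the parallel half-space bounded by a hyperplane through the origin. Thus $P(H)\ge at^dP(H_0)\ge at^d/e\ge t^{5d}$.
\end{proof}

\subsection{Estimates for the sample}
Let $P_n$ be the empirical measure of $Y_1,\ldots,Y_n$. The following estimate is standard, and its proof is in the Appendix.

\begin{lemma}\label{lem:bulk}
For each $\delta\in(0,1)$ there are $C_\delta,c_\delta>0$, depending only on $\delta$, with the following property. If $n\ge C_\delta d$, then with probability at least $1-e^{-c_\delta n}$,
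\begin{equation}\label{eqn:bulk}
\Delta(P_n,P)\le\delta\qquad\text{and}\qquad\big|P_n[G(a\cdot y)]-P[G(a\cdot y)]\big|\le\delta
\end{equation}
for all unit vectors $a$ and all $1$-Lipschitz functions $G$.
\end{lemma}

The next lemma controls the observations of large weight, simultaneously for all parameters outside a small ball.

\begin{lemma}\label{lem:outliers}
For $\tau,r\in(0,1)$ there are $s\ge7$ and $\beta,C>0$, depending only on $\tau$ and $r$, with the following property. If $n\ge Cd$, then with probability at least $1-e^{-\beta n}-n^{-3}{\bf 1}_{\{\alpha>\beta n\}}$,
\begin{equation}\label{eqn:outliers}
P_n\big[\ell^{-1}{\bf 1}_{\{1/\ell>sM(\ell)\}}\big]\le\tau\,(M(\ell)-1)
\end{equation}
for every $\ell=\ell_v\in\A_+$ with $\alpha|v|\ge r$.
\end{lemma}

\begin{proof}
Let $\beta=\tau/(4C_1)$ and $m=\lceil\beta n/\alpha\rceil$. Choose $s\ge7$ so large that
\[
\Big(\frac{e\alpha}{2\beta}\Big)^22^\alpha s^{-\alpha/2}\le e^{-\alpha}\quad\text{for all }\alpha\ge2 .
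\]
Suppose that some half-space $H$ with $P(H)\le s^{-\alpha}$ contains $2m$ observations. Pair them in the order of their indices. All $m$ midpoints lie in $H$, so they have depth at most $s^{-\alpha}$. For a fixed set of indices the midpoints are independent. By Lemma \ref{lem:depth}(i) and $d+1\le\alpha$, the probability that such an $H$ exists is at most
\[
\binom{n}{2m}\big(2^{d+1}s^{-\alpha/2}\big)^m\le\Big[\Big(\frac{e\alpha}{2\beta}\Big)^22^\alpha s^{-\alpha/2}\Big]^m\le e^{-\alpha m}\le e^{-\beta n}.
\]
Exclude this event. Fix $\ell$ as in the statement, and write $M=M(\ell)$ and $\sigma=|v|$. By Lemma \ref{lem:model}(iii), fewer than $2m$ observations satisfy $1/\ell(Y_i)>sM$.

Suppose first that $\alpha\le\beta n$. Then $2m\le4\beta n/\alpha$. Since $s\ge7$, Lemma \ref{lem:model}(iv) shows that each of these observations has $1/\ell(Y_i)\le C_1\alpha(M-1)$. This gives \eqref{eqn:outliers}.

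Suppose next that $\alpha>\beta n$. Then $m=1$, so at most one observation contributes to \eqref{eqn:outliers}. Apply Lemma \ref{lem:depth}(ii) with $t=n^{-6}$, and apply \eqref{eqn:logconcave} to each coordinate. For $C$ large, outside an event of probability at most $3dn^{-5}+nd\,e^{1-n^{1/4}}\le n^{-3}$, we have
\[
D(Y_i)\ge n^{-30d}\quad\text{and}\quad|Y_i|\le n^{3/4}\qquad\text{for all } i .
\]
Let $Y_i$ be the contributing observation. By Lemma \ref{lem:model}(iii), $D(Y_i)\le(M\ell(Y_i))^{\alpha}$. If $C\ge240/\beta$, it follows that
\[
1/\ell(Y_i)\le n^{30d/\alpha}M\le n^{1/8}M .
\]
Moreover $\ell(Y_i)<1/7$, so $\sigma\ge1/(2|Y_i|)\ge\frac12n^{-3/4}$. Lemma \ref{lem:model}(i) then gives $M\le2n^{3/4}(M-1)/(c_1r)$. The left side of \eqref{eqn:outliers} is therefore at most $2n^{-1/8}(M-1)/(c_1r)$. This is at most $\tau(M-1)$ if $C$ is large.
\end{proof}

\subsection{Proof of the main theorem}

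\begin{proof}[Proof of Theorem \ref{thm:main}]
We choose absolute constants in the following order. First, $r\le1/12$ is small enough for Step 1. Next, $\tau=c_2/4$, and $s,\beta$ are given by Lemma \ref{lem:outliers}. Finally, $\delta$ is small in terms of these. We work on the event where \eqref{eqn:bulk} and \eqref{eqn:outliers} hold. Almost surely the observations lie in $\interior K$, so Lemma \ref{lem:iteration} applies. Write $\eta_n,T_n,\gamma_n,V_n$ for the objects associated with $Q=P_n$, and let
\[
B=\{v:|v|\le\rho\},\qquad\rho=r/\alpha .
\]

\medskip\noindent{\it Step 1: $T_n$ is a contraction of $B$.}
Let $v\in B$ and $\ell=\ell_v=1+|v|U$. By Lemma \ref{lem:radius}, $|\ell-1|\le6r\le1/2$ on $K$. In particular $\ell\in\A_+$. For $t\in\{\alpha+1,\alpha+2\}$ we have $t\le2\alpha$, and so $|\ell^{-t}-1|\le e^{4r|U|}-1$. By \eqref{eqn:logconcave}, $\|\ell^{-t}-1\|_{L^2(P)}\le Cr$. Differentiation gives
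\[
-\frac{D\eta(v)}{\alpha+1}=\frac{P[yy^\top\ell^{-\alpha-2}]}{P[\ell^{-\alpha-1}]}-\frac{P[y\ell^{-\alpha-1}]\,P[y\ell^{-\alpha-2}]^\top}{P[\ell^{-\alpha-1}]^2}.
\]
Test this matrix against two unit vectors, and use the Cauchy--Schwarz inequality and the bound on fourth moments. The right side is then seen to be within $Cr$ of $I$ in operator norm. So, for small $r$,
\begin{equation}\label{eqn:Deta}
\|D\eta(v)+(\alpha+1)I\|\le0.1(\alpha+1),\qquad v\in B .
\end{equation}

Let $W$ be the probability measure proportional to $\ell^{-1}P_n$. For unit vectors $a,b$,
\[
a\cdot D\eta_n(v)b=-\Cov_W\big(a\cdot y,\ (b\cdot y)/\ell\big).
\]
The function $\min\{x^2,36\alpha^2\}$ is $12\alpha$-Lipschitz. So Lemma \ref{lem:radius} and \eqref{eqn:bulk} give $P_n[(a\cdot y)^2]\le1+12\alpha\delta$. Since $\alpha+1\ge3$, for small $r$ and $\delta$ we obtain
\begin{equation}\label{eqn:Detan}
\|D\eta_n(v)\|\le(1+Cr)(1+12\alpha\delta)\le0.4(\alpha+1),\qquad v\in B .
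\end{equation}

By \eqref{eqn:Deta}, $|\eta(v)-\eta(v')|\ge0.9(\alpha+1)|v-v'|$ on $B$. Moreover, if $|\xi|\le0.9(\alpha+1)\rho$, then $v\mapsto v+(\eta(v)-\xi)/(\alpha+1)$ is a contraction of $B$ into itself, and hence $\xi\in\eta(B)$. By \eqref{eqn:bulk}, $|\eta_n(0)|=|P_n[y]|\le\delta$. We take $\delta\le r/2$. Then \eqref{eqn:Detan} gives $|\eta_n(v)|\le0.9(\alpha+1)\rho$ on $B$. So $T_n=\eta^{-1}\circ\eta_n$ maps $B$ into itself, with Lipschitz constant at most $4/9$.

\medskip\noindent{\it Step 2: the gap outside $B$.}
Let $\ell=\ell_v=1+\sigma U\in\A_+$ with $\sigma=|v|>\rho$, and put $M=M(\ell)$. By Lemma \ref{lem:model}(i),
\begin{equation}\label{eqn:sigma}
M-1\ge1-1/M\ge c_1r\sigma\ge c_1r^2/\alpha .
\end{equation}
On $K$ we have $\min\{1/\ell,sM\}=G(U)$, where
\[
G(x)=\frac{1}{\max\{1+\sigma x,\ 1/(sM)\}} .
\]
If $M\ge2$, then $\mathrm{TV}(G)=sM\le2s(M-1)$. If $M\le2$, the Lipschitz constant of $G$ is at most $4s^2\sigma\le4s^2(M-1)/(c_1r)$. In both cases \eqref{eqn:layer} and \eqref{eqn:bulk} give, for small $\delta$,
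\[
P_n[G(U)]\le P[G(U)]+\tau(M-1)\le P[1/\ell]+\tau(M-1).
\]
Adding \eqref{eqn:outliers} and using Lemma \ref{lem:model}(ii), we get
\[
P_n[1/\ell]\le P[1/\ell]+2\tau(M-1)\le M-\tfrac12c_2(M-1).
\]
Therefore
\begin{equation}\label{eqn:gap}
\gamma_n(\ell)\ge\tfrac12c_2(1-1/M)\ge c/\alpha\qquad\text{outside } B .
\end{equation}
Lemma \ref{lem:criterion} now proves (i). The event used so far fails with probability at most $e^{-c_\delta n}+e^{-\beta n}+n^{-3}{\bf 1}_{\{\alpha>\beta n\}}$. This also proves the last sentence of the theorem.

\medskip\noindent{\it Step 3: the time needed to enter $B$.}
Let $t=n^{-4}/\alpha$. By \eqref{eqn:homothety}, $P((1-t)K)\ge1-n^{-4}$. So with probability at least $1-n^{-3}$, all observations lie in $(1-t)K$. Let $\mathcal{E}$ be the event that this, \eqref{eqn:bulk} and \eqref{eqn:outliers} all hold. If $C$ is large, $\mathbb{P}(\mathcal{E})\ge1-n^{-2}$.

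On $\mathcal{E}$, every $\ell_v\in\A_+$ satisfies $\ell_v(Y_i)\ge t$ for all $i$. Also $P_n[\log\ell_v]\le v\cdot P_n[y]\le|v|\le1/\kappa$. Hence
\begin{equation}\label{eqn:V0}
V_n\le\log(\alpha n^4)+1/\kappa\qquad\text{on the whole parameter space.}
\end{equation}
Outside $B$, Step 2 and \eqref{eqn:sigma} give $V_n\le\log M+\sigma\le C(M-1)$. Since $1-1/M\ge\frac12\min\{1,M-1\}$, it follows from \eqref{eqn:gap} that $\gamma_n\ge c\min\{1,V_n\}$ there.

Let $x_k=V_n(\ell_k)$. If $\ell_{k+1}$ is outside $B$, Lemma \ref{lem:three.point} gives
\[
x_{k+1}+c\min\{1,x_{k+1}\}\le x_k\qquad\text{and}\qquad x_k\ge c/\alpha .
\]
As long as the orbit stays outside $B$, then, $x_k$ drops by a constant at each step until it is below $1$. After that it decays geometrically, and it cannot fall below $c/\alpha$ without the orbit entering $B$. By \eqref{eqn:V0}, the orbit enters $B$ at a time $k_0\le C\log(\alpha n)$.

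\medskip\noindent{\it Step 4: divergences.}
By \eqref{eqn:Deta}, $\eta$ is $2\alpha$-Lipschitz on $B$, and so $|\eta|\le2r$ there. For $v\in B$ and $|\xi|\le2r$, the mixed Hessian of $\log(1+v\cdot\xi)$ has norm at most $2$. Thus \eqref{eqn:J} gives
\begin{equation}\label{eqn:J.local}
{\bf J}(\ell_v,\ell_{v'})\le2\alpha\,|v-v'|\,|\eta(v)-\eta(v')|\le4\alpha^2|v-v'|^2,\qquad v,v'\in B .
\end{equation}
With Step 1, this yields ${\bf J}(\ell_k,\hat\ell)\le4^{-(k-k_0)}$ for $k\ge k_0$, which proves (ii).

Finally, let $\hat\ell=\ell_{\hat v}$. By \eqref{eqn:Deta} and \eqref{eqn:Detan},
\[
0.9(\alpha+1)|\hat v|\le|\eta(\hat v)|=|\eta_n(\hat v)|\le|P_n[y]|+0.4(\alpha+1)|\hat v| .
\]
So $\alpha|\hat v|\le2|P_n[y]|$. By \eqref{eqn:J.local}, ${\bf J}(\hat\ell,1)\le16|P_n[y]|^2$. Since $\mathbb{E}|P_n[y]|^2=d/n$, (iii) follows.
\end{proof}

\begin{remark}[Contamination]
Suppose that at most $\zeta n$ observations are replaced by arbitrary points of $K$. The two left sides in \eqref{eqn:bulk} change by at most $\zeta$ and $12\alpha\zeta$. By Lemma \ref{lem:model}(iv), the left side of \eqref{eqn:outliers} changes by at most $C_1\alpha\zeta(M-1)$. Applying Lemmas \ref{lem:bulk} and \ref{lem:outliers} with $\delta/2$ and $\tau/2$, we see that Theorem \ref{thm:main}(i) remains true for $\zeta\le c|\lambda|$.

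The order $|\lambda|$ cannot be improved in general. In Example \ref{ex:cross} with $d\ge 8$, let $Q=(1-\zeta)\nu+\frac\zeta2(\delta_{e_1/2}+\delta_{-e_1/2})$, where $8|\lambda|<\zeta\le1$. By \eqref{eqn:cross}, $b=0$ is a critical point of $L_Q$ which is not a local maximum.
\end{remark}

\begin{remark}[The exceptional event]
For the data in Proposition \ref{prop:hard}(i), $b=0$ is a nondegenerate critical point and is not a local maximum. Such a point persists when the data are repeated and slightly perturbed. So for fixed $d\ge8$, and $n$ divisible by $2\lfloor d/8\rfloor$, there are several roots with probability at least $a_d^{\,n}$ for some $a_d>0$. An exponentially small exceptional event is therefore unavoidable in Theorems \ref{thm:doubling} and \ref{thm:main}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For $\lambda<0$, the likelihood theory of exponential families fails for arbitrary data but is recovered for data drawn from the model. Table \ref{tab:summary} compares the two cases. Divisive normalization is central to the argument, since it allows the true distribution to serve as the reference measure and the true parameter as a test direction.

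\begin{table}[h!]
\centering
\begin{tabular}{|p{3.1cm}|p{3.4cm}|p{4.7cm}|}\hline
 & {\bf Regular exponential family} & {\bf $\lambda<0$, under Condition \ref{con:concave}}\\ \hline
Likelihood equation & $\eta=$ sample mean & $\eta=$ weighted mean \eqref{eqn:likelihood.intro}\\ \hline
Arbitrary data & at most one root & exponentially many roots are possible (Proposition \ref{prop:hard})\\ \hline
$n\ge Cd$ observations from the model & at most one root & exactly one root with high probability (Theorem \ref{thm:main})\\ \hline
Computation for such observations & one convex program & $O(\log\frac{n}{|\lambda|\varepsilon})$ convex programs\\ \hline
\end{tabular}
\caption{Maximum likelihood in the classical and the deformed setting.}
\label{tab:summary}
\end{table}

Some questions remain. By classical likelihood asymptotics the error $d/n$ has the right order, but we have not shown that $n\gtrsim d$ is necessary for uniqueness alone. Under Condition \ref{con:doubling} we have no uniform bound on the sample size. Finally, families whose statistics are polynomials of high degree need not satisfy either condition, and the number of roots of their likelihood equations is not determined here.

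\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:bulk}]
Choose $R\ge1$ with $e^{1-R}\le\delta/32$. For a unit vector $a$, \eqref{eqn:logconcave} gives
\[
P\big[\exp\big(\tfrac12(|a\cdot y|-R)_+\big)\big]\le1+e^{1-R}\le e^{\delta/32}.
\]
By Chernoff's bound, $P_n[(|a\cdot y|-R)_+]\le\delta/8$ with probability at least $1-e^{-\delta n/32}$. Apply this to each point of a $\frac12$-net $\mathcal{N}$ of the unit sphere with $|\mathcal{N}|\le5^d$. The unit ball lies in the convex hull of $2\mathcal{N}$, and $a\mapsto P_n[(|a\cdot y|-2R)_+]$ is convex. So, with probability at least $1-5^de^{-\delta n/32}$,
\[
P_n[(|a\cdot y|-2R)_+]\le\delta/4\qquad\text{for all unit vectors } a .
\]
The same bound holds for $P$ by \eqref{eqn:logconcave}. By \eqref{eqn:VC}, if $n\ge C_\delta d$, then $\Delta(P_n,P)\le\delta/(8R)$ outside an event whose probability is exponentially small in $n$.

Let $G$ be $1$-Lipschitz. Let $G_R$ agree with $G$ on $[-2R,2R]$, and extend it continuously by constants. Then $\mathrm{TV}(G_R)\le4R$ and $|G(x)-G_R(x)|\le(|x|-2R)_+$. By \eqref{eqn:layer}, the difference in \eqref{eqn:bulk} is at most $\delta/2+\delta/4+\delta/4=\delta$.
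\end{proof}

\begin{thebibliography}{99}
\bibitem{BWY17} S.~Balakrishnan, M.~J. Wainwright, and B.~Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. {\it Ann. Statist.}, 45:77--120, 2017.

\bibitem{BL88} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. {\it Mathematika}, 35:274--291, 1988.

\bibitem{BN78} O.~Barndorff-Nielsen. {\it Information and Exponential Families in Statistical Theory}. Wiley, 1978.

\bibitem{B75} C.~Borell. Convex set functions in $d$-space. {\it Period. Math. Hungar.}, 6:111--136, 1975.

\bibitem{BGP24} S.~Brazitikos, A.~Giannopoulos, and M.~Pafis. Half-space depth of log-concave probability measures. {\it Probab. Theory Related Fields}, 188:309--336, 2024.

\bibitem{C75} J.~B. Copas. On the unimodality of the likelihood for the Cauchy distribution. {\it Biometrika}, 62:701--704, 1975.

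\bibitem{CT84} I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. {\it Statist. Decisions}, Suppl.~1:205--237, 1984.

\bibitem{DGL96} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. {\it A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{F97} M.~Fradelizi. Sections of convex bodies through their centroid. {\it Arch. Math.}, 69:515--522, 1997.

\bibitem{GJS76} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. {\it Theoret. Comput. Sci.}, 1:237--267, 1976.

\bibitem{GCE23} T.~Guilmeau, E.~Chouzenoux, and V.~Elvira. On variational inference and maximum likelihood estimation with the $\lambda$-exponential family. arXiv:2310.05781, 2023.

\bibitem{KT91} J.~T. Kent and D.~E. Tyler. Redescending $M$-estimates of multivariate location and scatter. {\it Ann. Statist.}, 19:2102--2119, 1991.

\bibitem{KTV94} J.~T. Kent, D.~E. Tyler, and Y.~Vardi. A curious likelihood identity for the multivariate $t$-distribution. {\it Comm. Statist. Simulation Comput.}, 23:441--453, 1994.

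\bibitem{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. {\it Random Structures Algorithms}, 30:307--358, 2007.

\bibitem{MBM18} S.~Mei, Y.~Bai, and A.~Montanari. The landscape of empirical risk for nonconvex losses. {\it Ann. Statist.}, 46:2747--2774, 2018.

\bibitem{PW16} S.~Pal and T.-K.~L. Wong. The geometry of relative arbitrage. {\it Math. Financ. Econ.}, 10:263--293, 2016.

\bibitem{PW20} S.~Pal and T.-K.~L. Wong. Multiplicative Schr\"odinger problem and the Dirichlet transport. {\it Probab. Theory Related Fields}, 178:613--654, 2020.

\bibitem{R85} J.~A. Reeds. Asymptotic number of roots of Cauchy location likelihood equations. {\it Ann. Statist.}, 13:775--784, 1985.

\bibitem{TWYZ25} X.~Tian, T.-K.~L. Wong, J.~Yang, and J.~Zhang. Maximum likelihood estimation for the $\lambda$-exponential family. arXiv:2505.03582, 2025.

\bibitem{T88} C.~Tsallis. Possible generalization of Boltzmann--Gibbs statistics. {\it J. Stat. Phys.}, 52:479--487, 1988.

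\bibitem{W18} T.-K.~L. Wong. Logarithmic divergences from optimal transport and R\'enyi geometry. {\it Inf. Geom.}, 1:39--78, 2018.

\bibitem{WZ22} T.-K.~L. Wong and J.~Zhang. Tsallis and R\'enyi deformations linked via a new $\lambda$-duality. {\it IEEE Trans. Inform. Theory}, 68:5353--5373, 2022. arXiv:2107.11925.
\end{thebibliography}
\end{document}
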